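# A note on the best Lipschitz constant and a tractability threshold in multistage stochastic nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaňková bounded the Lipschitz constants of the objective functions in a multistage stochastic program with independent stages by a product that grows exponentially with the horizon. We determine how far this bound can be improved under her Slater-type assumption: convex compact decision sets of diameter at most $D$, convex left-hand sides, and $L$-Lipschitz right-hand sides with a uniform feasibility margin $\varepsilon$. Let the right-hand sides depend on the last $m$ stages and be semiconcave with constant $\kappa>0$; her case is $m=\kappa=\infty$. We find the best constant for every number $N$ of remaining stages. It is bounded, of order $\sqrt N$, or exponential according as $D\sqrt m$ is smaller than, equal to, or greater than an explicit length $R(\varepsilon,L,\kappa)$.

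The same threshold governs computation. Fix finite rational parameters and the number $n$ of variables per stage, and consider finite distributions, box decision sets, linear costs and left-hand sides, and piecewise quadratic right-hand sides. The optimal value has an additive fully polynomial approximation scheme if $D\sqrt m\le R$ or $n=m=1$. In every other case it is PSPACE-hard to approximate within some fixed error.

**Keywords**

multistage stochastic programming, best Lipschitz constant, Slater condition, semiconcavity, approximation scheme, PSPACE-hardness

## 1 INTRODUCTION

Let $E_n$ denote the $n$-dimensional Euclidean space, and let

- $\xi^0,\dots,\xi^M$ be independent random vectors with finite means and with values in closed sets $Z^0,\dots,Z^M\subset E_s$,
- $X^0,\dots,X^M\subset E_n$ be nonempty sets,
- $\bar X^k=X^0\times\dots\times X^k$ and $\bar Z^k=Z^0\times\dots\times Z^k$; the elements $(\bar x^k,\bar z^k)$ of $\bar X^k\times\bar Z^k$ are called *histories*,
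- $f^j:E_n\to E_{l_j}$ and $h^j:\bar X^{j-1}\times\bar Z^{j-1}\to E_{l_j}$, $j=1,\dots,M$, be continuous mappings,
- $g^M$ be a Lipschitz function on $\bar X^M\times\bar Z^M$ with constant $L_0$, not necessarily convex.

With $\mathcal K^j(\bar x^{j-1},\bar z^{j-1})=\{x\in X^j: f^j(x)\le h^j(\bar x^{j-1},\bar z^{j-1})\}$, the multistage problem is to find

$$\inf\{\mathsf E\,g^0(x^0,\xi^0): x^0\in X^0\},\tag{1}$$

where, for $k=M-1,\dots,0$,

$$g^k(\bar x^k,\bar z^k)=\inf\{\mathsf E\,g^{k+1}((\bar x^k,x),(\bar z^k,\xi^{k+1})): x\in\mathcal K^{k+1}(\bar x^k,\bar z^k)\}.\tag{2}$$

Kaňková (1996, Theorem 1) proved that the objective functions $g^k$ are Lipschitz under any of three systems of assumptions. Her system (i.2) requires convex $f^j$, convex compact $X^j$ and a uniform Slater margin. Suppose that the diameters are $D$, the margin is $\varepsilon$ and the $h^j$ have Lipschitz constant $L$. Her estimate for $g^k$ is then at least $L_0(1+\lambda)^N$, where $\lambda=DL/\varepsilon$ and $N=M-k$.

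Later estimates for general problems also proceed stage by stage through the Hausdorff distance, see Papi and Sbaraglia (2002), Hinderer (2005) and Akian, Chancelier and Tran (2020). Harder and Peitz (2024) give a sharp modulus of continuity for discounted systems with a fixed policy. For convex problems with recourse on a neighbourhood of the state sets, constants linear in the horizon are available, and horizon-free ones in particular models, see Leclère (2026). The polynomial iteration bounds for nonconvex problems in Zhang and Sun (2022) and Leclère (2026) treat Lipschitz or penalty constants as given, so it matters when these constants are themselves polynomial. Dyer and Stougie (2006) proved PSPACE-hardness for multistage problems with decision-dependent probabilities.

We add two parameters to the system (i.2): the number $m$ of past stages on which $h^j$ depends, and a semiconcavity constant $\kappa$ of $h^j$. Both may be infinite.

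- Theorem 1 gives the best Lipschitz constant for all parameter values and all horizons. In Kaňková's case it is $L_0(1+\lambda^2)^{N/2}$.
- Theorem 2 gives its order of growth. For example, if $0<2\kappa\varepsilon\le L^2$, the growth is exponential exactly when $m\kappa D^2>2\varepsilon$, and the base does not depend on $L$.
- Theorem 3 concerns explicitly given problems with fixed finite parameters. Unless $n=m=1$, the same threshold separates approximation in polynomial time from PSPACE-hardness.

The upper bound builds on the device of Robinson (1975), which restores feasibility by moving towards a Slater point. In one-stage problems, a comparison of the margin with curvature times squared diameter appears in the strong feasibility condition of Boob, Deng and Lan (2023), where it bounds Lagrange multipliers. The additional idea here is to take the Slater point of an auxiliary history, obtained by prolonging the earlier displacements by optimally chosen lengths. To our knowledge, the exact constants, the growth rates and the computational threshold are new.

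**Remark 1** *All norms are Euclidean and vector inequalities are understood componentwise. We write $t_+=\max(t,0)$ and use the convention $\infty\cdot0=0$.*

## 2 DEFINITIONS AND AUXILIARY ASSERTIONS

Fix $D,\varepsilon,L>0$, $\kappa\in[0,\infty]$ and $m\in\{1,2,\dots,\infty\}$. We assume the following for $j=1,\dots,M$.

- **A.1** $X^j$ is convex and compact, with diameter at most $D$. The components of $f^j$ are convex on $X^j$.
- **A.2** For every history and every $v\in E_{l_j}$ with $\|v\|\le\varepsilon$, some $x\in X^j$ satisfies $f^j(x)\le h^j(\bar x^{j-1},\bar z^{j-1})-v$.
- **A.3** The mapping $h^j$ is $L$-Lipschitz and depends only on the $(x^i,z^i)$ with $i\ge j-m$.
- **A.4** If $\kappa<\infty$, there are $\kappa_\nu\ge0$ with $\sum_\nu\kappa_\nu^2\le\kappa^2$ such that each function $h^j_\nu-\frac{\kappa_\nu}2\|\bar x^{j-1}\|^2$, $\nu=1,\dots,l_j$, is concave in $(x^1,\dots,x^{j-1})$.

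For $m=\kappa=\infty$ these are Kaňková's assumptions (i.2) and (L.2), with constants common to all stages. Note that A.2 holds if, for every history, one point satisfies all constraints with slack at least $\varepsilon$.

For $p\ge0$ put $\Phi(p)=\max_{0\le\sigma\le D}(p\sigma-\kappa\sigma^2/2)$, so that $\Phi=0$ if $\kappa=\infty$. For $b\ge0$ and $u=(u_1,\dots,u_q)\ge0$, $q\ge0$, put

$$\Psi(b;u)=D\max\left\{\frac{p_0b+\sum_{i=1}^qp_iu_i}{\varepsilon+\sum_{i=1}^q\Phi(p_i)}:\ p_0,\dots,p_q\ge0,\ \sum_{i=0}^qp_i^2\le L^2\right\}.\tag{3}$$

The function $\Psi$ is nondecreasing and positively homogeneous. Define positive numbers

$$d_j=\begin{cases}\Psi(1;d_{j-1},\dots,d_1),&1\le j\le m,\\ \Psi(0;d_{j-1},\dots,d_{j-m}),&j>m,\end{cases}\qquad \Lambda_N=\Big(1+\sum_{j=1}^Nd_j^2\Big)^{1/2}.\tag{4}$$

We have $\Psi(b;u)\le\lambda\|(b,u)\|$, with equality if $\kappa=\infty$. Hence

$$\Lambda_N\le(1+\lambda^2)^{N/2},\quad\text{with equality if } m=\kappa=\infty.\tag{5}$$

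For $\kappa>0$ let $H(t)=\int_0^t\min(L,\kappa\sigma)\,d\sigma$, and let $R$ solve $H(R)=\varepsilon$. Thus

$$R=\sqrt{\frac{2\varepsilon}\kappa}\quad\text{if }2\kappa\varepsilon\le L^2,\qquad R=\frac\varepsilon L+\frac L{2\kappa}\quad\text{otherwise}.\tag{6}$$

We put $r=D/R$. For $0<\kappa<\infty$ we shall use the identity

$$H(t)=pt-\frac{p^2}{2\kappa},\qquad p=\min(L,\kappa t).\tag{7}$$

**Lemma 1**

*a. If $t=\Psi(b;u)/D>0$, there is $\sigma\in[0,D]^q$ such that*

$$\frac Lt\big(b^2+\|u-t\sigma\|^2\big)^{1/2}+\frac\kappa2\|\sigma\|^2\le\varepsilon.\tag{8}$$

*b. If $\kappa>0$, then $r\|(b,u)\|\le\Psi(b;u)\le\lambda b+\Psi(0;u)$.*

*c. If $\kappa>0$, $u\in[0,1]^q$ and $r\|u\|\le1$, then $\Psi(0;u)\le1$. The inequality is strict if $r\|u\|<1$.*

**Proof.** If $\kappa=\infty$, then $r=\lambda$ and all assertions are immediate, with $\sigma=0$. Let $\kappa<\infty$.

a. By (3) and the definition of $\Phi$,

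$$\max_p\ \min_{\sigma\in[0,D]^q}\Big[p_0b+\sum_{i=1}^qp_i(u_i-t\sigma_i)+\frac{t\kappa}2\|\sigma\|^2\Big]\le t\varepsilon .$$

The bracket is affine in $p$ and convex in $\sigma$, and both variables range over convex compact sets. By the minimax theorem, some $\sigma$ satisfies

$$L\Big(b^2+\sum_i(u_i-t\sigma_i)_+^2\Big)^{1/2}+\frac{t\kappa}2\|\sigma\|^2\le t\varepsilon.$$

Replacing $\sigma_i$ by $\min(\sigma_i,u_i/t)$ gives (8).

b. The upper bound follows by splitting the numerator in (3). For the lower bound, take $(p_0,\dots,p_q)$ parallel to $(b,u)$ and of length $\pi=\min(L,\kappa R)$. Since $\Phi(p)\le p^2/(2\kappa)$, the denominator is at most $\varepsilon+\pi^2/(2\kappa)$, which equals $\pi R$ by (7).

c. Let $t=D\|u\|$; we may assume $t>0$. For $c\in[0,1]$, the number $cDu_i$ is admissible in the definition of $\Phi(p_i)$. Therefore

$$D\sum_ip_iu_i-\sum_i\Phi(p_i)\le(1-c)Lt+\frac\kappa2c^2t^2 .$$

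For $c=\min(1,L/(\kappa t))$ the right-hand side equals $H(t)$. This is at most $\varepsilon$ if $t\le R$, and smaller than $\varepsilon$ if $t<R$. $\square$

Fix a stage $k$ and $\delta>0$. We say that a history $(\bar y^{k+j},\bar w^{k+j})$, $j\ge0$, *follows* the history $(\bar x^{k+j},\bar z^{k+j})$ if $\|(\bar y^k,\bar w^k)-(\bar x^k,\bar z^k)\|\le\delta$ and

$$w^{k+i}=z^{k+i},\qquad y^{k+i}-x^{k+i}\in\frac{\delta d_i}D\,(X^{k+i}-x^{k+i}),\qquad i=1,\dots,j.\tag{9}$$

Relation (9) implies $\|y^{k+i}-x^{k+i}\|\le\delta d_i$. It also records how far the displacement can be prolonged inside $X^{k+i}$, which is information that the Hausdorff distance loses.

**Lemma 2** *Let A.1–A.4 hold, let $1\le j\le M-k$, and let $(\bar y,\bar w)$ follow $(\bar x,\bar z)$, both histories ending at stage $k+j-1$. For every $x\in\mathcal K^{k+j}(\bar x,\bar z)$ there is $y\in\mathcal K^{k+j}(\bar y,\bar w)$ with $y-x\in\frac{\delta d_j}D(X^{k+j}-x)$.*

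**Proof.** We omit the superscript $k+j$ on $f$, $h$, $X$ and $\mathcal K$. Put $t=d_j/D$ and $\tau=\delta t$. If $\tau\ge1$, then $X-x\subset\tau(X-x)$, and any point $y$ of the nonempty set $\mathcal K(\bar y,\bar w)$ will do.

Let $\tau<1$. Write (4) as $d_j=\Psi(b;u)$, where $b\in\{0,1\}$, $q=\min(j-1,m)$ and $u_i=d_{j-i}$. Take $\sigma$ from Lemma 1a. By (9), for $i=1,\dots,q$,

$$y^{k+j-i}=x^{k+j-i}+\delta u_ia^i,\qquad\text{where } x^{k+j-i}+Da^i\in X^{k+j-i}.$$

In particular $\|a^i\|\le1$. Obtain $\hat x$ from $\bar x$ by replacing $x^{k+j-i}$ with $x^{k+j-i}+\sigma_ia^i$ for $i=1,\dots,q$, and put $\tilde x=(1-\tau)\bar x+\tau\hat x$. Both points lie in $\bar X^{k+j-1}$, and $\|\hat x-\bar x\|\le\|\sigma\|$. By A.4,

$$h(\tilde x,\bar z)\ge(1-\tau)h(\bar x,\bar z)+\tau h(\hat x,\bar z)-\tau v',\qquad v'=\tfrac12\|\sigma\|^2(\kappa_\nu)_\nu .\tag{10}$$

If $\kappa=\infty$, then $\sigma=0$ and (10) holds with $v'=0$.

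Put $v''=(h(\tilde x,\bar z)-h(\bar y,\bar w))/\tau$. At stage $k+j-i$ the two arguments differ by $\delta(u_i-t\sigma_i)a^i$. Over the stages up to $k$ they differ by at most $\delta$ in norm, and $h$ does not depend on those stages when $b=0$. Hence A.3 gives

$$\|v''\|\le\frac Lt\big(b^2+\|u-t\sigma\|^2\big)^{1/2}.$$

By (8), $\|v'+v''\|\le\varepsilon$. Assumption A.2, applied to the history $(\hat x,\bar z)$, yields $x^*\in X$ with $f(x^*)\le h(\hat x,\bar z)-v'-v''$. For $y=(1-\tau)x+\tau x^*$, convexity and (10) give

$$f(y)\le(1-\tau)h(\bar x,\bar z)+\tau h(\hat x,\bar z)-\tau v'-\tau v''\le h(\tilde x,\bar z)-\tau v''=h(\bar y,\bar w).\qquad\square$$

The last auxiliary assertion restates a known result. In a *game against chance*, bits $u_1,\dots,u_J$ are set in this order, and each index is declared *free* or *random*. A random bit is an independent fair coin. A free bit is chosen by a player who knows the earlier bits.

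Suppose that the player wins when a given 3-CNF formula is true. It is PSPACE-hard to distinguish games that can be won with probability 1 from games in which no strategy wins with probability above $1/2$. This follows from the public-coin protocol of Shamir (1992); see Condon, Feigenbaum, Lund and Shor (1997).

**Lemma 3** *This distinction remains PSPACE-hard when the winning condition is $\sum_{j=1}^J\mu_j(u_j)=T$. Here $T,\mu_j(0),\mu_j(1)$ are nonnegative integers given in binary, $J\ge2$, and $\mu_J(0)=\mu_J(1)=0$.*

**Proof.** We use the standard reduction to the subset sum problem. For each clause, append two free bits at the end of the game. A clause is true exactly when these bits can be chosen so that their sum plus the number of its true literals equals 3. Multiply the equation of the $c$-th clause by $10^c$ and add. The left-hand sides are at most 5, so no carries occur, and the sum is equivalent to the whole system. Finally, append one free bit with zero weights. $\square$

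## 3 THE MAIN RESULTS

**Theorem 1** *Let $0\le k<M$ and $N=M-k$.*

1. *Under A.1–A.4, the function $g^k$ is finite and Lipschitz on $\bar X^k\times\bar Z^k$ with constant $L_0\Lambda_N$.*
2. *For every choice of $D,\varepsilon,L,\kappa,m$, no smaller constant is valid for all such problems. This remains true for $n=s=l_j=1$ with linear $f^j$ and $g^M$.*

**Proof.** 1. We use backward induction on $k$. The functions $g^{k+1},\dots,g^M$ are then Lipschitz, so the expectations in (2) exist. The feasible sets are nonempty and compact, so $g^k$ is finite.

Fix $\delta>0$. We claim that, for $j=N,\dots,0$,

$$g^{k+j}(\bar y,\bar w)\le g^{k+j}(\bar x,\bar z)+L_0\Lambda_N\delta\quad\text{whenever }(\bar y,\bar w)\text{ follows }(\bar x,\bar z).\tag{11}$$

For $j=N$, the two histories are at distance at most $\Lambda_N\delta$, which gives (11). Suppose that (11) holds for $j$, and consider such a pair ending at stage $k+j-1$. Given $x\in\mathcal K^{k+j}(\bar x,\bar z)$, choose $y$ by Lemma 2. For every common value of $\xi^{k+j}$ the extended histories satisfy (9). Taking the expectation in (11), and then the infimum over $x$, proves (11) for $j-1$. The case $j=0$, applied in both directions, is assertion 1.

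2. First let $\kappa<\infty$. Put

$$\varphi(p,x)=\int_0^x(p-\kappa\sigma)_+\,d\sigma,\qquad p,x\ge0.$$

As a function of $x$, it is nondecreasing and $p$-Lipschitz. Its derivative is $\kappa$-Lipschitz and equals $p$ at $x=0$. Moreover, $\varphi(p,D)=\Phi(p)$.

Take all $X^j=[0,D]$. Let $\xi^k$ be uniform on $Z^k=[0,\eta]$, where $\eta>0$, and let the other random elements be zero. Up to stage $k$ use the vacuous constraint $0\le\varepsilon$.

For $j=1,\dots,N$, let $(p_{j0},\dots,p_{jq})$, $q=\min(j-1,m)$, attain the maximum (3) that defines $d_j$. We take $p_{j0}=0$ if $j>m$. At stage $k+j$ impose

$$-\frac{\varepsilon+L\eta+\sum_{i=1}^q\Phi(p_{ji})}D\;x^{k+j}\ \le\ -p_{j0}z^k-\sum_{i=1}^q\varphi(p_{ji},x^{k+j-i}).\tag{12}$$

The right-hand side satisfies A.3 and A.4, and $x^{k+j}=D$ always has slack at least $\varepsilon$. Let

$$g^M=\frac{L_0}{\Lambda_N}\Big(z^k+\sum_{j=1}^Nd_jx^{k+j}\Big),$$

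which has Lipschitz constant $L_0$.

By the monotonicity of $\varphi$, the trajectory with equality in (12) is the componentwise smallest feasible one, and so it is optimal. It vanishes at $z^k=0$. The right derivatives $d_j(\eta)$ of its components with respect to $z^k$ at this point satisfy

$$d_j(\eta)=D\,\frac{p_{j0}+\sum_{i=1}^qp_{ji}d_{j-i}(\eta)}{\varepsilon+L\eta+\sum_{i=1}^q\Phi(p_{ji})}.$$

By induction, $d_j(\eta)\to d_j$ as $\eta\to0$. The right derivative of $g^k$ at $z^k=0$ therefore tends to $L_0\Lambda_N$.

Finally, the class with $\kappa=\infty$ contains all classes with finite $\kappa$. As $\kappa\to\infty$, we have $\Phi\to0$ uniformly on $[0,L]$, so $\Lambda_N$ tends to its value for $\kappa=\infty$. $\square$

**Remark 2** *The constant is also best with respect to the decisions alone: take $X^k=[0,\eta]$ and replace $z^k$ by $x^k$ in the example. It is likewise the best stability constant. By assertion 1, changing the law of $\xi^k$ on $Z^k$ changes the value (1) by at most $L_0\Lambda_N$ times the Kantorovich distance of the two laws. Point masses at and near zero in the example show that this factor cannot be reduced.*

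We next evaluate the growth of $\Lambda_N$. The symbol $\asymp$ means that the ratio lies between two positive constants independent of $N$.

**Theorem 2** *Let $0<\kappa\le\infty$, let $R$ be given by (6), and let $r=D/R$.*

1. *If $D\sqrt m<R$, then $\Lambda_N$ is bounded.*
2. *If $D\sqrt m=R$, then $\Lambda_N\asymp\sqrt N$.*
3. *If $D\sqrt m>R$, then $\Lambda_N\asymp\rho^N$, where $\rho>1$ is the solution of*

$$r^2\sum_{i=1}^m\rho^{-2i}=1.\tag{13}$$

*In particular, $\rho=r$ for $m=1$, and $\rho=\sqrt{1+r^2}$ for $m=\infty$.*

**Proof.** Let $m<\infty$. In case 1, Lemma 1c gives $c=\Psi(0;1,\dots,1)<1$. For $j>m$ we have $d_j\le c\max(d_{j-1},\dots,d_{j-m})$, so the $d_j$ tend to zero geometrically.

In cases 2 and 3, equation (13) has a unique solution $\rho\ge1$, and $\rho=1$ exactly in case 2. The vector $u=(\rho^{-1},\dots,\rho^{-m})$ lies in $[0,1]^m$ and satisfies $r\|u\|=1$. By Lemma 1b and 1c, $\Psi(0;u)=1$. Thus the sequence $\rho^j$ solves the recursion (4) for $j>m$. Choose $c',c''>0$ such that $c'\rho^j\le d_j\le c''\rho^j$ for $j\le m$. Monotonicity and homogeneity extend these inequalities to all $j$, which proves both cases.

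Let $m=\infty$, so that $\rho^2=1+r^2$. Lemma 1b gives $d_j\ge r\Lambda_{j-1}$, whence $\Lambda_N\ge\rho^N$. For the opposite estimate put $c_j=\max_{i\le j}d_i\rho^{-i}$ and $c_0=0$. By Lemma 1b and 1c,

$$d_j\le\lambda+c_{j-1}\rho^j\,\Psi(0;\rho^{-1},\dots,\rho^{-(j-1)})\le\lambda+c_{j-1}\rho^j .$$

Hence $c_j\le c_{j-1}+\lambda\rho^{-j}$, and the $c_j$ are bounded. $\square$

**Remark 3** *We always have $R\ge\sqrt{2\varepsilon/\kappa}$. For right-hand sides depending on the whole history, the base is therefore at most $(1+\kappa D^2/(2\varepsilon))^{1/2}$, however large $L$ is. If these right-hand sides are concave in the decisions ($\kappa=0$, $m=\infty$), then $\Phi(p)=Dp$, all $d_j$ equal $\lambda$, and $\Lambda_N=\sqrt{1+N\lambda^2}$.*

A large Lipschitz constant does not by itself make a problem hard to solve. To settle this question we fix an input model. A *quadratic spline* is a polynomial of degree at most two plus a linear combination of squared positive parts of affine functions. We call the problem (1) *explicit* if it is given, stage by stage, by rational data of the following kind:

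- the $X^j$, including $X^0$, are boxes of diameter at most $D$,
- the $Z^j$ are finite and are listed with their probabilities,
- the $f^j$ are linear and the components of the $h^j$ are quadratic splines,
- $g^M=\sum_{j=0}^M\langle c^j,x^j\rangle$ with $\|c^j\|\le1$.

**Theorem 3** *Fix positive integers $n,m$ and positive rational numbers $D,\varepsilon,L,\kappa$. Consider explicit problems that are known to satisfy A.1–A.4.*

1. *If $D\sqrt m\le R$, or if $n=m=1$, the value (1) can be computed with additive error at most $\alpha$ in time polynomial in the input length and $1/\alpha$.*
2. *If $D\sqrt m>R$ and $nm\ge2$, there is $\alpha_0>0$, depending only on the fixed parameters, such that computing (1) with additive error at most $\alpha_0$ is PSPACE-hard. This holds even if $l_j\le3$ and every $\xi^j$ is a constant or a fair coin.*

*In both cases the approximation can be computed in polynomial space.*

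**Proof.** *a. Discretization.* We may assume that $1/\alpha$ is an integer, and we take $L_0=\sqrt{M+1}$. Put $\beta=\alpha/(2M+2)$, and let $\lfloor\cdot\rfloor_\beta$ denote rounding down to a multiple of $\beta$. Divide each $X^j$ into congruent closed boxes, called cells, of diameter at most $\beta/(L_0\Lambda_M)$. Their centres form the grid. Let $G^j$ be the set of centres of the cells that meet $\mathcal K^j$; like $\mathcal K^j$, it depends on the history.

For decisions on the grid define $V_M=\lfloor\langle c^M,x^M\rangle\rfloor_\beta$ and

$$V_j(\bar x^j,\bar z^{j-1})=\Big\lfloor\langle c^j,x^j\rangle+\mathsf E\min_{y\in G^{j+1}(\bar x^j,(\bar z^{j-1},\xi^j))}V_{j+1}\big((\bar x^j,y),(\bar z^{j-1},\xi^j)\big)\Big\rfloor_\beta .\tag{14}$$

The functions $\mathsf E\,g^j(\bar x^j,(\bar z^{j-1},\xi^j))-\sum_{i<j}\langle c^i,x^i\rangle$ satisfy the same recursion without rounding and with $\mathcal K^{j+1}$ in place of $G^{j+1}$. By Theorem 1 they are $L_0\Lambda_M$-Lipschitz in $x^j$. Each rounding and each passage to the grid therefore adds an error of at most $\beta$. Consequently, the minimum of $V_0$ over the grid differs from (1) by at most $\alpha$.

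Membership in $G^{j+1}$ is a linear feasibility problem. By (5), the grid points can be taken of polynomial bit length, so a depth-first evaluation of (14) uses polynomial space.

If $D\sqrt m\le R$, then $\Lambda_M=O(\sqrt M)$ by Theorem 2, and a grid of polynomial size suffices. Since $V_j$ depends only on the last $m$ stages, all its values can then be tabulated in polynomial time.

*b. The case $n=m=1$.* The grid may now be exponentially large. We use monotonicity to compress the functions, in the spirit of Halman et al. (2009). A *run* is a set of consecutive grid points. We store $V_j$, which depends only on $x^j$, as a list of runs on which it is constant. The oscillation of $V_j$ is at most $(M+1)(D+\beta)$, so it takes at most $P=1+(M+1)(1+D/\beta)$ values.

Suppose that the list for $V_{j+1}$ is known. Fix $z\in Z^j$, write $l=l_{j+1}$, and divide $X^j$ into at most $1+\lambda l$ intervals $I$ of length at most $\varepsilon/(Ll)$. Apply A.2 at an endpoint of $I$ with $v=(\varepsilon/l,\dots,\varepsilon/l)$. Solving these linear inequalities gives a point that belongs to $\mathcal K^{j+1}(x,z)$ for all $x\in I$. Let $y_I$ be the centre of a cell containing it. For $x\in I$, the set $G^{j+1}(x,z)$ is then a run containing $y_I$.

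Call a grid point $y$ a *record* if $V_{j+1}(y)$ is strictly smaller than all other values of $V_{j+1}$ on the run from $y_I$ to $y$. There are at most $2P$ records, and they can be read from the list. On any run containing $y_I$, a minimizer of $V_{j+1}$ nearest to $y_I$ is a record. The minimum in (14) is thus determined by which records belong to $G^{j+1}(x,z)$.

The nonempty interval $\mathcal K^{j+1}(x,z)$ meets a cell $[y^-,y^+]$ exactly when

$$\min\big(f^{j+1}_\nu(y^-),f^{j+1}_\nu(y^+)\big)\le h^{j+1}_\nu(x,z),\qquad\nu=1,\dots,l.$$

A quadratic spline in one variable has a number of monotone pieces at most linear in the length of its description. For each record, the grid points $x\in I$ satisfying these inequalities therefore form polynomially many runs, which can be found by bisection.

Take the common refinement over all $z$, all $I$ and all records. On each resulting run the expectation in (14) is constant, so $V_j$ is monotone there and has at most $P$ steps. We obtain the list for $V_j$ in polynomial time. Its length is bounded by a polynomial that does not involve the length of the list for $V_{j+1}$. This completes the proof of assertion 1.

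*c. Encoding a game.* Let $D\sqrt m>R$ and $nm\ge2$, and take a game from Lemma 3. We first make a lost game produce an exponentially small positive decision, and then amplify that decision.

For a random index $j$, let $\zeta_j$ be its coin and put $\tilde\mu_j(u)=\mu_j(u)+(T+1)|u-\zeta_j|$. For fixed $u\in\{0,1\}$ this is affine in $\zeta_j\in\{0,1\}$. For a free index put $\tilde\mu_j=\mu_j$. The inequalities

$$\sum_j\tilde\mu_j(u_j)\le T\le\sum_j\mu_j(u_j)\tag{15}$$

hold exactly when all random bits agree with their coins and the game is won.

Let $\gamma\in(0,1/4]$ be a rational constant, specified below, and put

$$\Omega=(J+1)(T+1)+\sum_j\big(\mu_j(0)+\mu_j(1)\big),\qquad\omega_j=\gamma^j/\Omega.$$

On $[-1,1]$ consider the quadratic splines

$$A(a)=\tfrac34-a^2+(a-\tfrac12)_+^2+(-a-\tfrac12)_+^2,\qquad B(a)=2(a+\tfrac12)_+^2-4a_+^2+2(a-\tfrac12)_+^2 .$$

Both take values in $[0,1]$. We have $A(a)=1-|a|$ for $|a|\ge\frac12$, and $A(a)\ge\frac12$ otherwise. Also $B(a)=0$ for $a\le-\frac12$, and $B(a)=1$ for $a\ge\frac12$.

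Introduce variables $a_1,\dots,a_J,b_1,\dots,b_{J-1}\in[-1,1]$ and $e_1,e_2,\ldots\in[0,1]$, with constants $a_0=1$ and $b_0=0$. Impose

$$(2u-1)a_j\le1-\gamma A(a_{j-1})-\omega_j\tilde\mu_j(u),\qquad u=0,1,\tag{16}$$

$$b_j\le\gamma b_{j-1}+\omega_j\big[\mu_j(0)(1-B(a_j))+\mu_j(1)B(a_j)\big],\tag{17}$$

$$e_1\ge\gamma\big(A(a_J)-\omega_JT\big),\qquad e_1\ge\gamma\big(\omega_{J-1}T-b_{J-1}\big),\qquad e_i\ge\gamma e_{i-1}\quad(2\le i\le m).\tag{18}$$

The actual decisions are $Da_j/3$, $Db_j/3$ and $De_i$. Unused coordinates, and the decision at stage 0, are fixed at zero. The stages are arranged as follows.

- If $n\ge2$, stage $j=1,\dots,J$ contains the pair $(a_j,b_{j-1})$.
- If $n=1$, and hence $m\ge2$, the stages contain $a_1,b_1,a_2,\dots,b_{J-1},a_J$ in turn.

The $e_i$ follow, one per stage. The coin $\zeta_j$ is the random element of the stage just before that of $a_j$. In both arrangements each right-hand side depends only on the last $m$ stages, and the boxes have diameter at most $D$.

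The choices $a_j=0$, $b_j=-1$ and $e_i=1$ have slack at least $1/2$ in their respective constraints, for every history. After multiplying (16)–(18) by $2\varepsilon$ we thus obtain A.2. The Lipschitz constants and the second derivatives of the right-hand sides are at most $\gamma$ times a constant depending only on $D$ and $\varepsilon$. A sufficiently small $\gamma$, independent of the game, gives A.3 and A.4.

Suppose that the player can win with probability 1. Follow a winning strategy, write $S_j=\omega_j\sum_{i\le j}\mu_i(u_i)\le\gamma$, and take

$$a_j=(2u_j-1)(1-S_j),\qquad b_j=S_j,\qquad e_i=0.$$

Then $A(a_j)=S_j$ and $B(a_j)=u_j$. Constraint (16) with $u\ne u_j$ has a negative left-hand side and a positive right-hand side. All other constraints hold with equality.

Conversely, take any feasible trajectory. Put $u_j=1$ if $a_j\ge0$, and $u_j=0$ otherwise. Since $\gamma A(a_{j-1})+\omega_j\tilde\mu_j(u_j)\le\frac12$, constraint (16) gives

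$$A(a_j)\ge\min(1-|a_j|,\tfrac12)\ge\gamma A(a_{j-1})+\omega_j\tilde\mu_j(u_j).$$

Hence $A(a_J)\ge\omega_J\sum_j\tilde\mu_j(u_j)$. If some $|a_j|<\frac12$, the same recursion gives $A(a_J)\ge\gamma^{J-1}/2\ge\omega_J(T+1)$. Otherwise $B(a_j)=u_j$ for all $j$, and (17) gives $b_{J-1}\le\omega_{J-1}\sum_j\mu_j(u_j)$. The sums in (15) are integers, so (18) yields

$$\min(e_1,\dots,e_m)\ge\gamma^m\omega_J\quad\text{whenever (15) fails.}\tag{19}$$

*d. Amplification.* Fix a rational $\theta$ with $R<\theta\le D\sqrt m$, and put $p=\min(L,\kappa\theta)$. For $i>m$ impose

$$\Big(\varepsilon+\frac{p^2}{2\kappa}\Big)e_i\ \ge\ \varphi\Big(p,\ \theta\,\frac{e_{i-1}+\dots+e_{i-m}}m\Big).\tag{20}$$

The function $\varphi(p,t)=(p^2-(p-\kappa t)_+^2)/(2\kappa)$ is a quadratic spline bounded by $p^2/(2\kappa)$. Thus $e_i=1$ has slack at least $\varepsilon$. As a linear function of the decisions $De_{i-1},\dots,De_{i-m}$, the second argument of $\varphi$ has norm $\theta/(D\sqrt m)\le1$. After multiplication by $-1$, constraint (20) therefore satisfies A.1–A.4.

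The function $\psi(t)=\varphi(p,\theta t)/(\varepsilon+p^2/(2\kappa))$ is nondecreasing, and $\psi(0)=0$. By (7), the inequality $H(\theta)>\varepsilon$ says precisely that $\psi'(0)>1$. Hence there are $\rho_0>1$ and $t_0>0$, depending only on the fixed parameters, such that $\psi(t)\ge\min(\rho_0t,t_0)$ on $[0,1]$. If $m$ consecutive $e_i$ are at least $t$, where $t\le t_0$, then the next $m$ are at least $\min(\rho_0t,t_0)$. By (19), after $O(J+\log\Omega)$ stages of the form (20), the last $e_i$ is at least $t_0$ whenever (15) fails.

Let the cost be the last decision $De_i$. The resulting explicit problem is constructed in polynomial time. If the game can be won surely, its value is 0, since (20) allows all $e_i$ to vanish.

Now suppose that no strategy wins with probability above $1/2$. The value (1) is attained by a nonanticipative decision rule, because the distributions are finite and the infima in (2) are attained. When $a_j$ is chosen, only the coins with indices at most $j$ are known. The signs of the $a_j$ at free indices therefore define a strategy in the game. Consequently (15) fails with probability at least $1/2$, and the value is at least $Dt_0/2$. Lemma 3 gives assertion 2 with $\alpha_0=Dt_0/5$. $\square$

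## 4 CONCLUSION

Under the Slater-type assumptions A.1–A.4, Kaňková's product estimate can be lowered to $L_0\Lambda_N$ and no further. Whether exponential growth occurs in the worst case is decided by comparing $D\sqrt m$ with $R$. For explicit problems with fixed parameters and $nm\ge2$, the same comparison decides whether an additive fully polynomial approximation scheme exists, unless P = PSPACE. For $n=m=1$ such a scheme exists even when the Lipschitz constant is exponential.

These are worst-case statements for independent stages, and the upper bounds use the margin at all histories, including infeasible ones. Dependent random elements and Kaňková's other two systems of assumptions are not treated here.
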